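# Norms of persistence landscapes of log-concave and Gaussian samples: dependency on the covariance spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bubenik's $L^p$-norms of the Vietoris–Rips persistence landscape of $N$ independent points in $\mathbb R^m$, with $m\ge2$ fixed. For every log-concave density and every positive homological degree, we determine the mean $L^1$-norm up to a power of $\log N$, uniformly in $N$ and in the covariance matrix $\Sigma$. For nondegenerate Gaussian samples we prove a law of large numbers for all $1\le p<\infty$ and all degrees. It has a phase transition at $p=m-1$. Up to that value, the limit depends on $\Sigma$ only through $\det\Sigma$. Above it, the norm is carried by a thin layer at the edge of the cloud, and $m$ norms of a single landscape consistently estimate all eigenvalues of $\Sigma$. For bivariate normal samples with equal variances, the large-sample limit of the normalized mean norm decreases with the absolute correlation if and only if $p\le4+\sqrt{17}$.

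**Keywords:** topological data analysis, statistical topology, total persistence, covariance matrix, log-concave distributions

## 1. Introduction

Since the work of Gidea and Katz (2018), norms of persistence landscapes have been used as indicators of change in multivariate time series. To interpret such an indicator, one must know how it responds to variances and correlations alone.

Aromi, Katz and Vives (2021) raised this question. They proved a scaling law and bounded the mean $L^1$-norm for loops by roughly $4^NN\theta_2$, where $\theta_1\ge\dots\ge\theta_m$ are the eigenvalues of $\Sigma$. From this bound and from simulations they concluded that mean norms decrease as covariance grows. They also suggested a heuristic link with $\det\Sigma$, and stated that $r$-dimensional holes are controlled by $\theta_{r+1}$. The actual dependency on $\Sigma$ remained unknown.

We give two answers. The first, Theorem 7, holds for every log-concave density, every degree $r\ge1$ and every $N\ge2r+2$. Up to a power of $\log N$, the mean $L^1$-norm is

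$$
\Theta=\begin{cases}
N^{2r+2}\,\theta_2\,(\theta_2/\theta_1)^{r+1/2}, & N^2\le\theta_1/\theta_2,\\[2pt]
\displaystyle\max_{2\le k\le m}N^{1-2/k}(\theta_1\cdots\theta_k)^{1/k}, & N^2\ge\theta_1/\theta_2 .
\end{cases}\tag{1}
$$

The second answer, Theorems 11 and 12, is asymptotically exact. Consider a nondegenerate Gaussian sample, put $q=p+1$, and let $U$ be uniform on the unit sphere. Up to a positive constant independent of $\Sigma$, the landscape $\Lambda$ satisfies, as $N\to\infty$,

$$
\|\Lambda\|_p^p\sim\begin{cases}
N^{1-q/m}\,(\det\Sigma)^{q/(2m)}, & q<m,\\
(\log N)^{m/2}\,(\det\Sigma)^{1/2}, & q=m,\\
(\log N)^{m-1-q/2}\,\det\Sigma\cdot \mathrm E\,(U^{\mathsf T}\Sigma U)^{q/2-m}, & q>m .
\end{cases}\tag{2}
$$

The third line shows that one large persistence diagram reveals the whole spectrum of $\Sigma$ (Theorem 13). It also decides monotonicity in the large-sample limit. For bivariate normal data the mean norm decreases with $|\rho|$ when $p\le4+\sqrt{17}$. For larger $p$ and equal variances, weak correlation increases it (Theorem 14).

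Throughout, we use the norm of Bubenik (2015). Aromi, Katz and Vives instead sum the $p$-norms of the layers of the landscape. The two definitions agree for $p=1$, and we make no claim about the second one for $p>1$.

The closest limit theorem is that of Divol and Polonik (2019), which builds on Hiraoka, Shirai and Trinh (2018). It gives a law of large numbers for total persistence when the density is bounded above and below on a cube. There the normalization is $N^{1-q/m}$ for every $q$, so no transition occurs. For unbounded support, Penrose and Yukich (2011) treat minimal spanning trees with $q<m$, which is the case $r=0$ of the first line of (2). Owada (2018) and Owada and Wei (2021) study Betti numbers of the points outside a large ball, for spherically symmetric densities with exponential or heavier tails. Hsing and Rootzén (2005) study the longest edge of the minimal spanning tree of correlated normal points. The universality theorem of Bobrowski and Skraba (2024) concerns death-to-birth ratios, whose limit law carries no information on $\Sigma$. Balitskiy, Coskunuzer and Mémoli (2024) bound individual bars by widths. To our knowledge, (1) and the last two lines of (2) are new, the latter even for $r=0$.

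Both answers rest on a bound for the number of bars that is uniform over log-concave laws. It starts from the known observation that a point near the midpoint of an edge makes that edge topologically irrelevant. Versions of this appear in Kahle (2011), Zaremsky (2018) and Koyama et al. (2023), and recursion on links appears in Goff (2011). We show that the condition is inherited by links, and combine it with Prékopa's inequality. The Poisson process with exponential intensity that describes the edge of the cloud is familiar from Gaussian polytopes; see Calka and Yukich (2015).

Section 2 collects the background. Section 3 proves the general results, Section 4 applies them to Gaussian samples, and Section 5 discusses their scope.

## 2. Background

### 2.1 Persistent homology of a point cloud

For a finite $\mathbb X\subset\mathbb R^m$, the complex $\mathrm{VR}_t(\mathbb X)$ consists of the subsets of diameter at most $t$. Homology is reduced and has coefficients in a fixed field. Thus all bars $[b,d)$ are finite, and $\tilde H_{-1}(\emptyset)$ is one-dimensional.

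Let $n_k(\mathbb X;l)$ count the bars of degree $k$ with $d>l$, and let $n_k(\mathbb X;l,2l)$ count those with $l<d\le2l$. Fix a degree $r\ge0$. In that degree, put

$$\beta^{s,t}(\mathbb X)=\#\{b\le s,\ d>t\},\qquad T_q(\mathbb X)=\sum(d-b)^q .$$

For $s\le t$, the number $\beta^{s,t}$ is the rank of $\tilde H_r(\mathrm{VR}_s)\to\tilde H_r(\mathrm{VR}_t)$. Integrating bar by bar gives, for $q>1$,

$$T_q(\mathbb X)=q(q-1)\iint_{0<s<t}(t-s)^{q-2}\beta^{s,t}(\mathbb X)\,ds\,dt,\qquad \beta^{s,t}(\mathbb X)\le n_r(\mathbb X;t).\tag{3}$$

We write $B(x,l)$ for an open ball, $|A|$ for volume, and $\langle h\rangle=1+|h|$. Constants $c,C>0$ may change from line to line and never depend on $N$.

By Hiraoka, Shirai and Trinh (2018, Theorem 1.11), for a unit-intensity Poisson process $\Pi$ and $0<s\le t$, the following limit exists:

$$\hat\beta(s,t)=\lim_{A\to\infty}A^{-m}\,\mathrm E\,\beta^{s,t}(\Pi\cap[0,A]^m).\tag{4}$$

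We also need their Lemma 2.11, in a form that covers relative homology.

**Proposition 1** *Consider a filtered chain complex with a finite basis adapted to the filtration, and a subcomplex spanned by part of that basis. Their ranks $\beta^{s,t}$ in degree $r$ differ by at most the number of omitted basis elements of degrees $r$ and $r+1$ present at time $t$.*

**Proof** In terms of cycles and boundaries, $\beta^{s,t}=\dim(Z_s+B_t)-\dim B_t$. Restoring the omitted elements increases each term by an amount between zero and the stated number. ∎

Lower bounds will come from the following configuration. Take a regular planar $(2r+2)$-gon with centre $z$ and diameter $l$; for $r=0$ this is a pair of points. We say that $\mathbb X$ has a *ring* in $B(z,2l)$ if this ball contains exactly one point within $\delta l$ of each vertex, and no other point.

**Proposition 2** *There are $\delta>0$ and $0<s_0<t_0<1$, depending only on $r$, with the following property. If $\mathbb X$ has rings in $j$ disjoint balls of radius $2l$, then $\beta^{sl,tl}(\mathbb X)\ge j$ for $s_0\le s\le t\le t_0$.*

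**Proof** Choose the constants so that opposite points of a ring are more than $t_0l$ apart and all its other pairs are at most $s_0l$ apart. Between these scales a ring has no edges to the rest of the cloud. It spans the boundary of a cross-polytope, which is an $r$-sphere. ∎

### 2.2 The persistence landscape

**Definition 3** *Attach to each bar of degree $r$ the function $x\mapsto\min(x-b,d-x)_+$, and let $\lambda_k(x)$ be the $k$-th largest of these values. The landscape is $\Lambda=(\lambda_k)_{k\ge1}$, and $\|\Lambda\|_p^p=\sum_k\|\lambda_k\|_p^p$.*

At each $x$, the numbers $\lambda_k(x)$ rearrange the values of these functions. Therefore

$$\|\Lambda\|_p^p=\frac{T_{p+1}}{2^p(p+1)}.\tag{5}$$

### 2.3 Log-concave densities

If a measure $\nu$ has a log-concave density, then $\nu\big(\tfrac12(A+A')\big)^2\ge\nu(A)\nu(A')$ for convex sets $A,A'$ (Prékopa, 1971).

A centred log-concave density with identity covariance is at most $C$ everywhere and at least $c$ on $B(0,1/9)$, with constants depending only on $m$ (Lovász and Vempala, 2007, Theorem 5.14). The set where it exceeds $c/e$ is convex, contains that ball and has bounded volume. Hence that set has bounded diameter, and log-concavity along rays gives exponential decay.

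Now let $f$ be any log-concave density, written in centred principal coordinates, and put $\sigma_i=\sqrt{\theta_i}$. Rescaling the axes gives

$$f(x)\le C\prod_i\sigma_i^{-1}e^{-c|x_i|/\sigma_i},\qquad f\ge c\prod_i\sigma_i^{-1}\ \text{ on }\ \prod_i[-c\sigma_i,c\sigma_i].\tag{6}$$

## 3. Average values and limits of p-norms of persistence landscapes

In Sections 3.1 and 3.2, constants depend only on $m$ and on the homological degree.

### 3.1 Counting bars

Let $\mathbb X$ have distinct pairwise distances. For an edge $e=uv$, let $|e|$ be its length, and put

$$B_e=B\big(\tfrac{u+v}2,\tfrac{|e|}8\big),\qquad \mathbb X_e=\mathbb X\cap B(u,|e|)\cap B(v,|e|).$$

**Definition 4** *An edge $e$ is* vacant *if $\mathbb X\cap B_e=\emptyset$. A $k$-*ladder *is a sequence $(e_0,\dots,e_k)$ of vertex-disjoint vacant edges such that, for every $j\ge1$, the edge $e_j$ is longer than $e_0$ and has both endpoints in $\mathbb X_{e_0}$.*

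**Proposition 5** *For $k\ge0$, the number of bars of degree $k$ dying at $t$ is at most the number of $k$-ladders with $|e_0|=t$.*

**Proof** Suppose that $e=uv$ and $|x-u|,|x-v|\le s\le|e|$. By the parallelogram law, the distance from $x$ to the midpoint of $e$ is at most $\sqrt{s^2-|e|^2/4}\le s-|e|/8$. Hence

$$|x-u|,\ |x-v|\le s\le|e|\quad\Longrightarrow\quad B_e\subset B(x,s).\tag{7}$$

Let $e=uv$ be the edge of length $t$. The simplices entering at time $t$ are $e$ and its joins with the simplices of $\mathrm{VR}_t(\mathbb X_e)$. By the exact sequence of the pair, the number of bars of degree $k$ dying at $t$ is at most

$$\dim H_{k+1}(\mathrm{VR}_t,\mathrm{VR}_{t^-})=\dim\tilde H_{k-1}(\mathrm{VR}_t(\mathbb X_e)).$$

If $\mathbb X$ has a point in $B_e$, then (7) shows that this point lies in $\mathbb X_e$ and is a cone point of $\mathrm{VR}_t(\mathbb X_e)$. So only vacant edges contribute. For $k=0$ the dimension is at most one, which proves the claim.

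For $k\ge1$ the dimension is at most $n_{k-1}(\mathbb X_e;t)$. By induction, this is at most the number of $(k-1)$-ladders of $\mathbb X_e$ whose edges are all longer than $t$. Let $e'$ be an edge of such a ladder. Applying (7) to $e'$, with $s=t$ and $x=u,v$, gives $B_{e'}\subset B(u,t)\cap B(v,t)$. Thus $e'$ is vacant in $\mathbb X$ as well. Placing $e$ in front of the ladder gives a $k$-ladder of $\mathbb X$. ∎

From now on, $\mathbb X$ consists of $N$ independent copies of a random vector $X$ with density $f$.

**Proposition 6** *Let $f$ be log-concave, let $\mathcal C\subset\mathbb R^m$ be convex, and let $\nu$ have density $\varphi=Nf\mathbf 1_{\mathcal C}$. For $k\ge0$ and $l>0$, the mean $\mathrm E\,n_k(\mathbb X\cap\mathcal C;l,2l)$ is at most $C$ times each of the following:*

*(a) $\sum_Q\min(1,\nu(Q))$, where $Q$ runs over a grid of cubes of diameter $l/8$;*

*(b) $l^m\int\varphi(x)^2\exp\big(-c\,\nu(B(x,l/8))\big)\,dx$;*

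*(c) $N^2\,\mathrm P(|X|>l/2)$.*

**Proof** Define a measure on edges $e=uv$ by

$$\mu(de)=\varphi(u)\varphi(v)\exp\big(-\nu(B_e)/(k+1)\big)\,du\,dv.$$

Fix the $2k+2$ vertices of a prospective ladder. The other sample points avoid $\mathcal C\cap\bigcup_jB_{e_j}$ with probability at most

$$e^{2k+2}\exp\Big(-\nu\big(\textstyle\bigcup_jB_{e_j}\big)\Big)\le e^{2k+2}\prod_j\exp\big(-\nu(B_{e_j})/(k+1)\big).$$

Proposition 5 therefore gives

$$\mathrm E\,n_k(\mathbb X\cap\mathcal C;l,2l)\le C\,\mu\{l<|e|\le2l\}\,\Big(\sup_z\mu\{e\subset B(z,2l),\ |e|>l\}\Big)^k .$$

Take grid cubes $Q,Q'$ and put $y=\sqrt{\nu(Q)\nu(Q')}$. If an edge longer than $l$ joins them, then $B_e$ contains the cube $\frac12(Q+Q')$. Prékopa's inequality gives $\nu(B_e)\ge y$. These edges therefore have $\mu$-measure at most

$$y^2e^{-y/(k+1)}\le C\min\big(1,\nu(Q)+\nu(Q')\big).$$

A ball of radius $2l$ meets a bounded number of cubes, so the supremum above is at most $C$. It remains to bound $\mu\{l<|e|\le2l\}$.

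Summing over pairs of nearby cubes gives (a). For (b), use $\varphi(u)\varphi(v)\le\varphi(\frac{u+v}2)^2$ and integrate over $u-v$. For (c), note that one endpoint has norm greater than $l/2$. ∎

### 3.2 The mean L¹-norm at every sample size

**Theorem 7** *Let $f$ be any log-concave density on $\mathbb R^m$, $m\ge2$. Let $r\ge1$ and $N\ge2r+2$, and define $\Theta$ by (1). Then*

$$c\,\Theta\le\mathrm E\|\Lambda\|_1\le C\,(\log N)^{m+3}\,\Theta,$$

*where $c,C>0$ depend only on $m$ and $r$.*

**Proof** By (5) it suffices to estimate $\mathrm ET_2$. Use the coordinates of (6), and put

$$M(l)=\prod_i\max(1,\sigma_i/l)=\max_{0\le k\le m}\sigma_1\cdots\sigma_k\,l^{-k}.$$

Define $l_*$ by $M(l_*)=N$, so that $l_*=\max_{k\ge1}(\sigma_1\cdots\sigma_k/N)^{1/k}$. We have $l_*\le\sigma_2$ exactly when $N\ge\sigma_1/\sigma_2$. In that case the term $k=1$ can be dropped, and $\Theta=Nl_*^2\ge\theta_2$. With $l_0=\min(l_*,\sigma_2)$ and $M_0=M(l_0)\ge N$, both cases of (1) read

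$$\Theta=l_0^2M_0\,(N/M_0)^{2r+2}.$$

*Lower bound.* Let $l=\varepsilon l_0$, where $\varepsilon$ is a small constant. Choose at least $cM_0$ disjoint balls $B(z,2l)$ centred in the middle half of the box in (6). In each, place a polygon of diameter $l$ parallel to the first two axes. Since $l\le\varepsilon\sigma_2$, its vertices lie in the box.

By (6), each ball $B(z,2l)$ has probability at most $C\varepsilon^2/M_0$. Fix $\varepsilon$ so that this is at most $1/(2N)$. Each ball of radius $\delta l$ about a vertex then has probability at least $c/M_0$. So each large ball carries a ring with probability at least $c(N/M_0)^{2r+2}$. Proposition 2 gives $\mathrm ET_2\ge c\Theta$.

*Lengths of bars.* Let $\zeta$ be the largest distance of a sample point from the first axis. By (6), $\mathrm E\zeta^4\le C\theta_2^2\log^4N$. The inclusion $\mathrm{VR}_s(\mathbb X)\subset\mathrm{VR}_{s+2\zeta}(\mathbb X)$ factors through the complex, at scale $s$, of the points projected on that axis. The latter complex has contractible components. Thus every bar of degree $r\ge1$ has length at most $2\zeta$.

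*Upper bound for $N\le\sigma_1/\sigma_2$.* Consider an $r$-ladder, and let $\zeta_0$ be the largest distance of its vertices from the axis. Let $\xi$ and $\xi+\Delta$, with $\Delta>0$, be the first coordinates of the endpoints of $e_0$. Put $\epsilon=\min(2\zeta_0,2\zeta_0^2/\Delta)$.

Since $|e_0|\le\Delta+\epsilon$, the first coordinates of $\mathbb X_{e_0}$ lie in $[\xi-\epsilon,\xi+\Delta+\epsilon]$. Each other edge of the ladder is longer than $\Delta$, so its projection has length at least $\sqrt{(\Delta^2-4\zeta_0^2)_+}\ge\Delta-2\epsilon$. Consequently, each of the other $2r$ vertices has first coordinate within $3\epsilon$ of $\xi$ or of $\xi+\Delta$.

Given $\xi$ and all transverse coordinates, the remaining $2r+1$ first coordinates thus lie in a set of volume at most

$$\int_0^\infty(12\epsilon)^{2r}d\Delta\le C\zeta_0^{2r+1}.$$

By Proposition 5, $T_2$ is at most $4\zeta^2$ times the number of ladders. For a given tuple of vertices, write $\zeta^2\le\zeta_0^2+\zeta_1^2$, where $\zeta_1$ is the largest distance among the other points and is independent of the tuple. Integrating with (6) gives

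$$\mathrm ET_2\le CN^{2r+2}(\sigma_2/\sigma_1)^{2r+1}\,\theta_2\log^2N=C\,\Theta\log^2N .$$

*Upper bound for $N\ge\sigma_1/\sigma_2$.* Let $\mathcal C=\prod_i[-R\sigma_i,R\sigma_i]$, where $R$ is a constant multiple of $\log N$ such that $\mathrm P(\mathbb X\not\subset\mathcal C)\le N^{-2r-2}$. Since $T_2\le4\zeta^2N^{r+1}$, the Cauchy–Schwarz inequality bounds the contribution of this event by $C\theta_2\log^2N$.

Otherwise $\mathbb X=\mathbb X\cap\mathcal C$, all deaths are at most $CR\sigma_1$, and all lengths are at most $CR\sigma_2$. The box meets at most $CR^mM(l)$ grid cubes of diameter $l/8$. By Proposition 6(a), the remaining contribution is at most

$$C\sum_l\min(l,R\sigma_2)^2\,\min\big(N,R^mM(l)\big),$$

where the sum is over dyadic $l\le CR\sigma_1$.

The terms with $l\le l_*$ sum to at most $CNl_*^2$. The function $\min(l,\sigma_2)^2M(l)$ is nonincreasing, so each other term is at most $R^{m+2}Nl_*^2$. There are at most $C\log N$ such terms, because $\sigma_1/l_*\le M(l_*)=N$. ∎

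**Remark 8** For fixed $N\ge4$ and a bivariate log-concave law with unit variances, the mean $L^1$-norm for loops has exact order $(1-|\rho|)^{5/2}$. Moreover, when $\theta_1=\theta_2=1$, the lower bound stays positive in every degree as $\theta_3\to0$. Hence the control by $\theta_{r+1}$ stated in Remark 10 of Aromi, Katz and Vives (2021) fails for Vietoris–Rips complexes when $r\ge2$.

### 3.3 Scales of a large sample

For the rest of Section 3 we make the following assumption.

**(H)** $f=c_0e^{-V}$, where $V:\mathbb R^m\to[0,\infty)$ is convex, positive away from $0$, and positively homogeneous of degree $\alpha\ge1$.

This covers centred Gaussian laws ($\alpha=2$) and linear images of products of Laplace laws ($\alpha=1$). Constants may now depend on $V$ and $q$.

Put $K=\{V\le1\}$. Its gauge $V^{1/\alpha}$ is Lipschitz and comparable to $|x|$. Define a measure $\omega$ on $\partial K$ by the polar formula

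$$\int F(x)\,dx=\int_0^\infty\!\!\int_{\partial K}F(v^{1/\alpha}u)\,v^{m/\alpha-1}\,d\omega(u)\,dv .$$

Its mass is $m|K|/\alpha$. By convexity and homogeneity, $V$ is differentiable at $\omega$-almost every $u$. The function $g(u)=|\nabla V(u)|$ is bounded above. It is also bounded away from zero, because $u\cdot\nabla V(u)=\alpha$.

To a scale $\ell>0$ we attach

$$L=\log(c_0N\ell^m),\qquad\bar L=1+L_+,\qquad w(\ell)=\ell^{-m}\bar L^{m/\alpha-1},\qquad\eta=\ell\,\bar L^{1-1/\alpha}.$$

On the level set $V=L$, the intensity of the sample is one point per volume $\ell^m$. Informally, $w$ counts the cells of side $\ell$ near this level, and $\eta$ measures the variation of $V$ across one cell. The two extreme scales are

$$\ell_0=(c_0N)^{-1/m},\qquad\ell_1=(\log N)^{1/\alpha-1}.$$

At $\ell_0$ we have $L=0$ and $w=c_0N$. At $\ell_1$ we have $L\sim\log N$, $\eta\to1$ and $w\sim(\log N)^{m-1}$.

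Write $h=V(x)-L$. Since $|V(x)-L_+|\le|h|$ and $|\{V\le v\}|=|K|v^{m/\alpha}$, we have

$$\frac1{\langle h\rangle}\le\frac{1+V(x)}{\bar L}\le\langle h\rangle,\qquad|\{j\le V-L<j+1\}|\le C\ell^mw(\ell)\langle j\rangle^m .\tag{8}$$

In the same way,

$$C^{-1}\langle\log t\rangle^{-m}\le t^m\,\frac{w(t\ell)}{w(\ell)}\le C\langle\log t\rangle^m\qquad(t>0).\tag{9}$$

**Proposition 9** *Assume (H). For $k\ge0$ and large $N$:*

*(a) $\mathrm E\,n_k(\mathbb X;t\ell_1)\le Cw(\ell_1)\exp(-ct^{1/3})$ for $t\ge1$;*

*(b) $\mathrm E\,n_k(\mathbb X;\ell)\le Cw(\ell)$ for all $\ell>0$;*

*(c) $\mathrm E\,n_k(\mathbb X;t\ell_0)\le CN\langle\log t\rangle$ for $t\le1$;*

*(d) if $a>0$, $D\ge0$ and $L\ge D+1$, then $\mathrm E\,n_k(\mathbb X\cap\{V\le L-D\};a\ell)\le C_a\,e^{-D/3}w(\ell)$.*

**Proof** Let $\mathcal C$ be either $\mathbb R^m$ or the convex set in (d). Let $l=t\ell$, with $t\ge a$ and $l\le C_1\bar L^{1/\alpha}$, where $C_1$ is a large constant. For $x\in\mathcal C$ put

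$$\tau=c\,l\,\bar L^{-1/\alpha}\langle h\rangle^{-1},\qquad S=(1-\tau)x+\tau\{V\le(1+V(x))/2\}.$$

For small $c$ we have $\tau\le1$, and (8) gives $S\subset B(x,l/8)$ and $|S|\ge c\,l^m\langle h\rangle^{-2m}$. Also $S\subset\mathcal C$, by convexity and, in case (d), because $L-D\ge1$. On $S$, convexity of $V$ gives

$$V\le V(x)+\tau-\tfrac\tau2(1+V(x))\le V(x)+1-c\,t\eta\langle h\rangle^{-2}.$$

Since $Nf(x)\ell^m=e^{-h}$, the measure $\nu$ of Proposition 6 satisfies

$$\nu(B(x,l/8))\ge c\,t^m\langle h\rangle^{-2m}\exp\big(-h+c\,t\eta\langle h\rangle^{-2}\big).$$

Insert this into Proposition 6(b). Use $e^{-y}\le Cy^{-3/2}$ where $h\ge0$ and $e^{-y}\le Cy^{-5/2}$ where $h<0$, and integrate by (8). After absorbing powers of $\langle j\rangle$, we obtain

$$\mathrm E\,n_k(\mathbb X\cap\mathcal C;t\ell,2t\ell)\le C_a\,w(\ell)\,t^{-m/2}\sum_je^{-|j|/3}\exp\big(-c\,t\eta\langle j\rangle^{-2}\big).\tag{10}$$

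The sum runs over $\mathbb Z$ if $\mathcal C=\mathbb R^m$, and over $j\le-D$ otherwise.

In (d), all deaths are at most $\operatorname{diam}\mathcal C\le C_1\bar L^{1/\alpha}$. Summing (10) over $t=a2^i$ proves (d).

For (a), take $\ell=\ell_1$, so that $\eta\to1$. The sum in (10) is then at most $C\exp(-ct^{1/3})$. Outside the range of (10) we have $t\ge\frac12C_1\log N$, and hence $(t\ell_1)^\alpha\ge t$. There Proposition 6(c) gives the bound $CN^2e^{-ct}\le Ce^{-ct/2}$, provided $C_1$ is large. Dyadic summation proves (a).

For $\ell\ge\ell_1$, (b) follows from (a) and (9). For $\ell<\ell_1$, sum (10) over $2^i\ell\le\ell_1\le1$ and add $\mathrm E\,n_k(\mathbb X;\ell_1)\le Cw(\ell_1)\le Cw(\ell)$.

Finally, by Proposition 6(a), each dyadic range below $\ell_0$ contributes at most $CN$. Together with (b) at $\ell_0$, this proves (c). ∎

### 3.4 Laws of large numbers

At scales much larger than $\ell_0$, the centre of the cloud contains far more simplices than there are bars. We handle this by taking homology relative to a dense convex core.

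**Proposition 10** *Assume (H), fix $0<s\le t$, and put $\psi(h)=e^{-h}\hat\beta(se^{-h/m},te^{-h/m})$. Then $\beta^{s\ell,t\ell}(\mathbb X)/w(\ell)$ converges in $L^1(\mathrm P)$ to:*

*(I) $\int\psi(V(x))\,dx$, if $\ell=\ell_0$;*

*(II) $\frac m\alpha|K|\int_{\mathbb R}\psi(h)\,dh$, if $\ell$ is defined by $L=v\log N$ for a fixed $v\in(0,1)$;*

*(III) $\int_{\partial K}g^m\,G(gs,gt)\,d\omega$, if $\ell=\ell_1$.*

*Here $G\ge0$ is a measurable function that does not depend on $V$ or $\alpha$.*

**Proof** In all three cases $\ell\le\eta\le C$ and $w=\eta^{-m}\bar L^{m-1}\to\infty$. Moreover $\eta\to\eta_\infty$, where $\eta_\infty=0$ in (I) and (II), and $\eta_\infty=1$ in (III).

The cloud $\mathbb Y=\mathbb X/\ell$ has intensity $e^{-H}$, where $H(y)=V(\ell y)-L$. Since $V^{1/\alpha}$ is Lipschitz,

$$|V(x')-V(x)|\le C|x-x'|\big(V(x)^{1-1/\alpha}+|x-x'|^{\alpha-1}\big).$$

As $\ell\le\eta\le C$, it follows that for $|y-y'|\le R$,

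$$|H(y')-H(y)|\le C_R+\tfrac12H(y)_+ .\tag{11}$$

*Step 1: removing the core.* Fix $D\ge1$ and let $\mathbb W=\mathbb Y\cap\{H\le-D\}$. Let $\beta(\mathbb Y,\mathbb W)$ be the rank, between scales $s$ and $t$, of $H_r(\mathrm{VR}(\mathbb Y),\mathrm{VR}(\mathbb W))$.

Consider the map $\tilde H_r(\mathrm{VR}_s\mathbb Y)\to H_r(\mathrm{VR}_t\mathbb Y,\mathrm{VR}_t\mathbb W)$. By exactness, its rank falls short of $\beta^{s,t}(\mathbb Y)$ by at most $\dim\tilde H_r(\mathrm{VR}_t\mathbb W)$. It falls short of $\beta(\mathbb Y,\mathbb W)$ by at most $\dim\tilde H_{r-1}(\mathrm{VR}_s\mathbb W)$. In case (I), $\mathbb W$ is empty. In the other cases, Proposition 9(d) applies for large $N$. Hence

$$\mathrm E\,|\beta^{s,t}(\mathbb Y)-\beta(\mathbb Y,\mathbb W)|\le1+Ce^{-D/3}w .$$

*Step 2: concentration.* The relative chain complex is spanned by the simplices not contained in $\mathbb W$. Let $\Delta(y)$ count those of dimension $r$ or $r+1$ that are present at scale $t$ and contain $y$.

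By (11), $\Delta(y)=0$ unless $H(y)\ge-D-C$. For such $y$, the mean number of points within distance $t$ is at most $C_D$. So (8) gives

$$\mathrm E\sum_{y\in\mathbb Y}\Delta(y)^2\le C_D\int_{H\ge-D-C}e^{-H}\le C_Dw .\tag{12}$$

By Proposition 1, deleting $y$ changes $\beta(\mathbb Y,\mathbb W)$ by at most $\Delta(y)$. The Efron–Stein inequality yields $\operatorname{Var}\beta(\mathbb Y,\mathbb W)\le C_Dw=o(w^2)$.

*Step 3: cutting into windows.* Tile space by cubes of side $A$, with an independent uniform rotation and translation. A simplex of diameter at most $t$ is cut with probability at most $Ct/A$. The uncut simplices span the direct sum of the relative complexes of the cubes. Let $Q$ be a uniformly rotated centred cube of side $A$. Proposition 1 and (12) give

$$\Big|\mathrm E\,\beta(\mathbb Y,\mathbb W)-\int A^{-m}\,\mathrm E\,\beta\big(\mathbb Y\cap(y+Q),\mathbb W\cap(y+Q)\big)\,dy\Big|\le\frac{C_Dw}A .$$

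*Step 4: the limit in a window.* Substitute $\ell y=(L+h)^{1/\alpha}u$, with $u\in\partial K$. Then $dy=wJ_N(h)\,dh\,d\omega(u)$, where

$$J_N(h)=\big((L+h)/\bar L\big)^{m/\alpha-1}\mathbf 1_{h>-L}.$$

This converges to $J(h)=h^{m/\alpha-1}\mathbf 1_{h>0}$ in case (I), and to $J=1$ otherwise.

For fixed $h$ and almost every $u$, we have

$$H(y+z)\to h+\eta_\infty\nabla V(u)\cdot z,$$

uniformly for bounded $z$. In case (I) this is continuity of $V$. In the other cases, put $\varrho=(L+h)^{1/\alpha}$. Then

$$H(y+z)-h=\varrho^\alpha\big(V(u+\ell z/\varrho)-V(u)\big),$$

with $\ell/\varrho\to0$ and $\ell\varrho^{\alpha-1}\to\eta_\infty$, so differentiability at $u$ suffices.

For $\gamma\ge0$, consider a Poisson process of intensity $e^{-h-\gamma z_1}$ with core $\{h+\gamma z_1\le-D\}$. Let $\Phi_{A,D}^{s,t}(h,\gamma)$ be $A^{-m}$ times the mean relative rank of its restriction to $Q$.

For $h\ne-D$, the points of $\mathbb Y$ in the window, marked by membership of the core, converge in total variation to a rotated copy of this process with $\gamma=\eta_\infty g(u)$. The rank is bounded by a power of the number of points, whose moments stay bounded. So the integrand of Step 3 tends to $\Phi_{A,D}^{s,t}(h,\eta_\infty g(u))$.

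By (11), that integrand vanishes for $h<-D-C_A$, and is at most $C_{A,D}e^{-h_+/2}$ elsewhere. On the latter range, $J_N\le C\langle h\rangle^m$ for large $N$ in cases (II) and (III), while $J_N=J$ in case (I). By dominated convergence, the integral of Step 3 divided by $w$ tends to

$$I_{A,D}=\int_{\partial K}\int_{\mathbb R}J(h)\,\Phi_{A,D}^{s,t}(h,\eta_\infty g(u))\,dh\,d\omega(u).$$

Combining the four steps,

$$\limsup_N\mathrm E\,|\beta^{s,t}(\mathbb Y)/w-I_{A,D}|\le\varepsilon(A,D):=Ce^{-D/3}+C_D/A .$$

In particular, $|I_{A,D}-I_{A',D'}|\le\varepsilon(A,D)+\varepsilon(A',D')$. Since $\varepsilon$ takes arbitrarily small values, there is a number $I$ such that

$$\beta^{s,t}(\mathbb Y)/w\to I\ \text{ in }L^1(\mathrm P),\qquad|I_{A,D}-I|\le\varepsilon(A,D).\tag{13}$$

The constants are uniform for $s,t$ in a compact subset of $(0,\infty)$, and $C_D$ may be taken increasing in $D$.

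*Step 5: identifying the limit.* By (4), $\Phi_{A,D}^{s,t}(h,0)\to\psi(h)\mathbf 1_{h>-D}$ as $A\to\infty$. Counting $r$-simplices bounds it by $C_De^{-h}\mathbf 1_{h>-D}$, uniformly in $A$. Letting $A\to\infty$ and then $D\to\infty$ proves (I) and (II).

For (III), put $\Psi_{A,D}^{s,t}(\gamma)=\int\Phi_{A,D}^{s,t}(h,\gamma)\,dh$. Apply (13) first to $V(x)=|x|$, for which $g\equiv1$. This yields a function $G$ with

$$|\Psi_{A,D}^{s,t}(1)-G(s,t)|\le C\varepsilon(A,D),$$

locally uniformly in $(s,t)$. It is measurable, being a pointwise limit of normalized means.

Dilation by $\gamma>0$ turns the intensity $e^{-h-\gamma z_1}$ into $e^{-(h+m\log\gamma)-z_1}$. Therefore

$$\Psi_{A,D}^{s,t}(\gamma)=\gamma^m\,\Psi_{\gamma A,\,D-m\log\gamma}^{\gamma s,\,\gamma t}(1).$$

For a general $V$, the values $g(u)$ lie in a compact subset of $(0,\infty)$. Letting $A\to\infty$ and then $D\to\infty$ in $I_{A,D}$ proves (III). ∎

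Define

$$a_q=q(q-1)\iint_{0<s<t}(t-s)^{q-2}\hat\beta(s,t)\,ds\,dt,$$

and define $b_q$ in the same way with $G$ in place of $\hat\beta$. These numbers depend only on $m,r,q$ and the coefficient field.

**Theorem 11** *Assume (H), and let $m\ge2$, $r\ge0$ and $q>1$. The following limits hold in $L^1(\mathrm P)$, and they are finite and positive.*

*(i) If $q<m$, then*
$$N^{q/m-1}\,T_q(\mathbb X)\to a_q\int f^{1-q/m}.$$

*(ii) If $q=m$, then*
$$(\log N)^{-m/\alpha}\,T_m(\mathbb X)\to a_m|K|.$$

*(iii) If $q>m$, then*
$$(\log N)^{q(1-1/\alpha)-m+1}\,T_q(\mathbb X)\to b_q\int_{\partial K}|\nabla V|^{m-q}\,d\omega .$$

**Proof** By (3), for every $\ell$,

$$\frac{T_q(\mathbb X)}{\ell^qw(\ell)}=q(q-1)\iint_{0<s<t}(t-s)^{q-2}\,\frac{\beta^{s\ell,t\ell}(\mathbb X)}{w(\ell)}\,ds\,dt .$$

Suppose that $t^{q-1}\mathrm E\,n_r(\mathbb X;t\ell)/w(\ell)$ has an integrable majorant independent of $N$. Then dominated convergence passes the $L^1(\mathrm P)$ limit of Proposition 10 through the integral, and the resulting limit is finite.

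For (i), take $\ell=\ell_0$. Proposition 9(b),(c) and (9) give the majorant $Ct^{q-1}\langle\log t\rangle$ for $t\le1$, and $Ct^{q-1-m}\langle\log t\rangle^m$ for $t\ge1$. Rescaling $(s,t)$ in limit (I) gives $a_q\int e^{-(1-q/m)V}$. Since $\ell_0^qw(\ell_0)=(c_0N)^{1-q/m}$, this proves (i).

For (iii), take $\ell=\ell_1$. The majorant is now $Ct^{q-1-m}\langle\log t\rangle^m$ for $t\le1$, and $Ct^{q-1}\exp(-ct^{1/3})$ for $t\ge1$. Rescaling $(s,t)$ by $g$ in limit (III) gives $b_q\int g^{m-q}d\omega$. This proves (iii).

For (ii), all intermediate scales contribute. Write (3) as

$$T_m=m(m-1)\int_0^1(1-s)^{m-2}\int_0^\infty\ell^m\beta^{s\ell,\ell}(\mathbb X)\,\frac{d\ell}\ell\,ds .$$

Substitute $L=v\log N$, so that $d\ell/\ell=(\log N)\,dv/m$. The range $v\le0$ has mean $O(1)$ by Proposition 9(c). In the range $v\ge1$ we have $\ell\ge c\ell_1$, so its mean is $O((\log N)^{m/\alpha-1})$ by Proposition 9(a),(b). Both ranges are negligible.

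For $0<v<1$, limit (II) gives

$$\frac{\ell^m\beta^{s\ell,\ell}(\mathbb X)}{(\log N)^{m/\alpha-1}}\longrightarrow\frac m\alpha v^{m/\alpha-1}|K|\cdot m\int_0^\infty\tau^{m-1}\hat\beta(s\tau,\tau)\,d\tau .$$

By Proposition 9(b), the mean of the left side is at most $C(1+v^{m/\alpha-1})$, which is integrable. Integrating over $v$ and $s$ gives $a_m|K|$.

It remains to prove positivity. A unit Poisson process has a positive density of disjoint rings of diameter one, so Proposition 2 gives $\hat\beta\ge c$ for $s_0\le s\le t\le t_0$. For $G$, take $V(x)=|x|$, so that $\ell_1=1$. There are at least $cw$ disjoint balls of radius $2$ centred on the sphere $|x|=L$. The intensity on each lies between $e^{-2}$ and $e^2$, so each carries a ring with probability at least $c$. Hence $G\ge c$ on the same set of $(s,t)$. ∎

## 4. Results for Gaussian samples

In this section $\mathbb X$ is a sample from a normal law on $\mathbb R^m$, $m\ge2$, with a fixed positive definite covariance matrix $\Sigma$. The degree $r\ge0$ is arbitrary. For $p\ge1$ put $q=p+1$. In the relevant line of (2), let $\gamma_N$ be the factor depending on $N$, and let $F_q(\Sigma)$ be the factor depending on $\Sigma$. Thus $F_q(I)=1$.

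**Theorem 12** *For $1\le p<\infty$ there is a constant $\kappa>0$, depending only on $m,r,p$ and the coefficient field, such that*

$$\|\Lambda\|_p^p/\gamma_N\to\kappa F_q(\Sigma)\ \text{ in }L^1(\mathrm P),\qquad\mathrm E\|\Lambda\|_p\sim\big(\kappa\,\gamma_NF_q(\Sigma)\big)^{1/p}.$$

**Proof** Translate the mean to zero, and apply (5) and Theorem 11 with $V(x)=\frac12x^{\mathsf T}\Sigma^{-1}x$. A linear change of variables shows that $\int f^{1-q/m}$ is proportional to $(\det\Sigma)^{q/(2m)}$, and that $|K|$ is proportional to $(\det\Sigma)^{1/2}$.

After normalization, $\omega$ is the law of $\sqrt2\,\Sigma^{1/2}U$. The integral in Theorem 11(iii) is therefore proportional to

$$(\det\Sigma)^{1/2}\,\mathrm E\,(U^{\mathsf T}\Sigma^{-1}U)^{(m-q)/2}.$$

The vector $U'=\Sigma^{1/2}U/|\Sigma^{1/2}U|$ has density $(\det\Sigma)^{-1/2}(u^{\mathsf T}\Sigma^{-1}u)^{-m/2}$ with respect to the uniform law. Also $U'^{\mathsf T}\Sigma^{-1}U'=1/(U^{\mathsf T}\Sigma U)$. So the last display equals $\det\Sigma\cdot\mathrm E(U^{\mathsf T}\Sigma U)^{q/2-m}$.

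The statement on means follows from $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$ and Jensen's inequality. ∎

**Theorem 13** *From $N$ and the $m$ norms $\|\Lambda\|_p$, $p=2m-1,2m+1,\dots,4m-3$, of a single landscape, one can construct estimators that converge in probability to $\theta_1,\dots,\theta_m$.*

**Proof** For $p=2m+2j-1$ with $0\le j<m$, Theorem 12 gives

$$\|\Lambda\|_p^p/(\kappa\gamma_N)\to\det\Sigma\cdot\mathrm E(U^{\mathsf T}\Sigma U)^j .$$

The denominator may be replaced by the same statistic of a simulated standard normal sample of size $N$, so $\kappa$ need not be known.

The case $j=0$ gives $\det\Sigma$. For a standard normal vector $Z$,

$$\mathrm E(Z^{\mathsf T}\Sigma Z)^j=m(m+2)\cdots(m+2j-2)\,\mathrm E(U^{\mathsf T}\Sigma U)^j .$$

We thus obtain the first $m-1$ moments of $Z^{\mathsf T}\Sigma Z$, and hence its first $m-1$ cumulants, which are $2^{j-1}(j-1)!\operatorname{tr}\Sigma^j$. Newton's identities and the determinant then give the characteristic polynomial of $\Sigma$. All these operations are continuous. The ordered real parts of the roots of the estimated polynomial are therefore consistent. ∎

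**Theorem 14** *Let $m=2$, fix the variances $\sigma_x^2,\sigma_y^2>0$, and let $\rho\in(-1,1)$ be the correlation. Put $\mathcal M_p(\rho)=\lim_N\gamma_N^{-1/p}\,\mathrm E\|\Lambda\|_p$.*

*(i) If $1\le p\le4+\sqrt{17}$, then $\mathcal M_p$ is strictly decreasing in $|\rho|$.*

*(ii) If $p>4+\sqrt{17}$ and $\sigma_x=\sigma_y$, then $\mathcal M_p$ is strictly increasing in $|\rho|$ near $0$, and tends to $0$ as $|\rho|\to1$.*

**Proof** Write the eigenvalues as $\tau(1\pm\sqrt x)$, where

$$\tau=\tfrac12(\sigma_x^2+\sigma_y^2),\qquad x=1-(1-\rho^2)\sigma_x^2\sigma_y^2/\tau^2\in[0,1).$$

Then $x$ is strictly increasing in $|\rho|$, and $x=\rho^2$ for equal variances. For $p=1$ we have $F_2=\tau\sqrt{1-x}$, which is decreasing.

For $p>1$, put $k=(p-3)/2>-1$. With $\phi$ uniform on $[0,2\pi]$,

$$F_q=\tau^{k+2}(1-x)S(x),\qquad S(x)=\mathrm E(1+\sqrt x\cos\phi)^k=\sum_{n\ge0}c_nx^n .$$

Here $c_n=\binom k{2n}\binom{2n}n4^{-n}$. Thus $c_0=1$ and

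$$c_{n+1}=\frac{(2n-k)(2n+1-k)}{4(n+1)^2}\,c_n .$$

In particular, $c_1=k(k-1)/4$. It is at most one exactly when $k\le k_0=(1+\sqrt{17})/2$, that is, when $p\le4+\sqrt{17}$. We prove (i) in three cases.

- If $-1<k\le0$ or $1\le k\le2$, the recursion gives $c_0>c_1\ge c_2\ge\dots\ge0$. Then $(1-x)S=1+\sum_{n\ge1}(c_n-c_{n-1})x^n$ is strictly decreasing.
- If $0<k<1$, then $c_n<0$ for all $n\ge1$. So $S$ is positive and decreasing, and the same holds for $(1-x)S$.
- If $2<k\le k_0$, then $c_n<0$ for all $n\ge2$, because $k_0<3$. Thus $S'\le c_1\le1$, while $S\ge1$ by Jensen's inequality. The derivative of $(1-x)S$ is therefore at most $-x$.

If $k>k_0$, the derivative of $(1-x)S$ at zero is $c_1-1>0$. Also $S\le2^k$, so $(1-x)S\to0$ as $x\to1$. This proves (ii). ∎

**Remark 15** The reversal occurs in every dimension. Let a correlation matrix have eigenvalues $1+\epsilon_i$, so that $\sum_i\epsilon_i=0$. Let $q>m$ and $k=q/2-m$. Since $\mathrm E(\sum_i\epsilon_iU_i^2)^2=2|\epsilon|^2/(m(m+2))$, Taylor expansion gives

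$$\log F_q=\Big(\frac{k(k-1)}{m(m+2)}-\frac12\Big)|\epsilon|^2+O(|\epsilon|^3).$$

Weak correlation therefore raises the limiting norm whenever $p>2m+\sqrt{2m^2+4m+1}$. For $m=4$ this means $p>15$.

## 5. Concluding remarks

For large Gaussian samples, low and high norms of a landscape measure different things. For $p\le m-1$, the leading term contains only the generalized variance $\det\Sigma$, which confirms the heuristic of Aromi, Katz and Vives (2021) in that range. For $p>m-1$, it comes from the edge of the cloud, and these norms together record the shape of the covariance ellipsoid.

Theorem 7 quantifies the suppression of loops by synchronization that motivated their study. Take four jointly log-concave variables with unit variances and common correlation $\rho\in[0,1)$. Up to logarithmic factors, the mean $L^1$-norm for loops is $N^{1/2}(1-\rho)^{3/4}$ until $1-\rho$ reaches order $N^{-2}$. Beyond that point it is $N^4(1-\rho)^{5/2}$.

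Theorems 11–14 are asymptotic and give no rate of convergence. In particular, they do not decide monotonicity at a prescribed window size such as $N=50$. Heavy-tailed and serially dependent observations are also outside our assumptions.
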